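# Return levels from heavy-tailed distributions with a varying tail index: a dimension-free rate exponent and an efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract** − Consider independent heavy-tailed observations whose tail index depends on a covariate, such as the season or the location. We estimate the level that they exceed on average once in a given period, at least as long as the record and at most polynomially longer. Under a uniform second-order bound, this return level can be estimated with the same optimal rate exponent as from an identically distributed sample. It suffices that the tail index be continuous on a compact metric space, possibly of infinite dimension, which the design fills. The estimator adds up Laguerre corrections over small blocks of neighbors. We then treat an $s$-Hölder tail index on $[0,1]^d$, with $s\le1$, a regular design, and a Pareto approximation that is accurate above a Hölder threshold. The estimator is then asymptotically normal, with Weissman's logarithmic extrapolation factor $z$ replaced by $z^N/N!$, where $N=\max(1,\lfloor d/2s\rfloor)$. This order is minimax. The constant is also minimax, except possibly when $d/2s$ is an integer larger than one.

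**Keywords** − Return level, conditional tail index, seasonal effects, Laguerre polynomials, minimax bound.

**AMS Subject classifications** − 62G32, 62G20, 62C20.

## 1 Introduction

Extreme quantiles of a heavy-tailed distribution are usually estimated by Weissman's method [23]. For an identically distributed sample of size $n$ with second-order parameter $\rho<0$, the best attainable rate is, up to logarithms, that of Hall and Welsh [12]:
$$n^{-\chi},\qquad \chi=\frac{|\rho|}{1+2|\rho|}.$$

Gardes and Girard [10] let the tail index $\gamma(x)$ depend on a covariate in a metric space and estimate conditional extreme quantiles from nearest neighbors. Other local methods are studied in [4, 16]. Such methods use a shrinking neighborhood of one point, so their rates deteriorate with the dimension.

The rainfall study in [10] assumes stationarity in time, and it closes by proposing to split the record into homogeneous periods. Allowing for seasons changes the target. If $Y_1,\dots,Y_n$ are collected over $T$ years, with survival functions $\bar F(\cdot,x_i)$, then the level exceeded on average once in $T'$ years is the solution $q_n$ of
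$$\sum_{i=1}^n\bar F(q_n,x_i)=n\alpha_n,\qquad \alpha_n=\frac{T}{nT'}.\tag{1}$$
This is the return level of a station when $x$ is the season. It is the return level of a network when $x$ also contains the location.

Whether $q_n$ should be estimated by pooling or by splitting the data is an old question, examined in parametric models in [3, 7, 13, 17]. Pooling is well understood when the tail index is constant [5, 8]. Einmahl and He [9] allow general heterogeneity, with conditions placed on the average distribution. A varying tail index makes those conditions unfavorable. For instance, the average of the exact Pareto tails $y^{-1-x}$ over $x\in[0,1]$ is $(y^{-1}-y^{-2})/\log y$. Its second-order parameter is zero, and the usual theory gives only logarithmic rates.

On the side of splitting, the closest result we know is due to de Haan and Zhou [11]. They sum local Hill estimators to estimate the integral of a smooth tail index of one variable. That functional is linear in $\gamma$. The return level is not: a fluctuation of size $\delta$ in $\gamma$ changes a term of (1) by a factor $\exp\{O(\delta\log n)\}$.

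We prove that heterogeneity nevertheless costs nothing in the rate exponent. The exponent $\chi$ is attainable for a merely continuous tail index on a compact metric space filled by the design (Theorem 1). The blocks into which the data are split need not be homogeneous to the accuracy sought, because the heterogeneity left inside them can be corrected from the data. In a threshold model with a Hölder tail index, we also obtain confidence intervals and determine the remaining logarithmic cost (Theorems 2 and 3).

Several ingredients are borrowed. Removing a nuisance parameter to high order by projecting on derivatives of the likelihood is the idea of Waterman and Lindsay [22]. Higher-order corrections for integral functionals are developed in [1, 18], and lower bounds by matching moments in [15]. Unbiased estimation of functions of a scale parameter goes back at least to [20]. The identity in Lemma 3(ii) underlies priority sampling [6].

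Section 2 constructs the estimator and Section 3 states the results. Tuning is discussed in Section 4. All proofs of the theorems are in Section 5.

## 2 Block estimators

Let $x_1,\dots,x_n$ be non-random points of a metric space $E$. Let $Y_1,\dots,Y_n$ be independent positive variables with continuous survival functions $\bar F(\cdot,x_i)$. The conditional quantile $q(\alpha,x)$ solves $\bar F(q(\alpha,x),x)=\alpha$. We estimate the expected number of exceedances
$$\Lambda(t)=\sum_{i=1}^n\bar F(e^t,x_i)$$
and then invert the estimate.

Choose a tail fraction $\beta\in(0,1)$ and set $m=\lceil\beta^{-1}\exp\sqrt{\log n}\rceil$. Partition $\{1,\dots,n\}$ into blocks $B$ of neighboring points, with $m\le|B|\le2m$, and put $k_B=\lfloor\beta|B|/2\rfloor$.

In the block $B$, let $I_B$ be the set of indices of the $2k_B$ largest observations, and let $T_B$ be the logarithm of the next largest. Cut $I_B$ into two halves, the first containing its $k_B$ smallest indices. For $i\in I_B$, let $X_i=\log Y_i-T_B$, and let $S_i$ be the sum of the $X_j$ over the half not containing $i$.

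The Laguerre polynomials $P_j(z)=\sum_{l=0}^j\binom jl(-z)^l/l!$ are orthonormal for the standard exponential law. With $P_{-1}=0$, put
$$\phi_j(z)=\int_z^\infty P_j(v)e^{-v}dv=e^{-z}\{P_j(z)-P_{j-1}(z)\}.$$
For an integer $N\ge1$, define $\Pi_N$ and the polynomials $\psi_l$ by
$$\Pi_N(u,X;\lambda)=\sum_{j=0}^N\phi_j(\lambda u)P_j(\lambda X)=e^{-\lambda u}\sum_{l=0}^{2N}\psi_l(u,X)\lambda^l.$$
When $X$ is exponential with rate $\lambda$, this is the projection of $\mathbb I\{X>u\}$ on the polynomials of degree at most $N$. If the rate of $X$ differs from $\lambda$ by $\delta$, its mean is still $\mathbb P(X>u)$ up to a term of order $\delta^{N+1}$.

We now replace $\lambda^le^{-\lambda u}$ by its unbiased estimator based on a gamma variable $S$ of shape $k$:
$$\Psi_k(u,X,S)=\sum_{l=0}^{2N}\psi_l(u,X)\frac{\Gamma(k)}{\Gamma(k-l)}S^{-l}\Big(1-\frac uS\Big)_+^{k-l-1}.$$
The estimators are
$$W_B(t)=\sum_{i\in I_B}\Psi_{k_B}(t-T_B,X_i,S_i),\qquad\hat\Lambda(t)=\sum_BW_B(t),$$
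$$\log\hat q_n=\inf\Big\{t\ge1+\max_BT_B:\ \hat\Lambda(t)\le n\alpha_n\Big\}.\tag{2}$$
Each block contributes only $n^{o(1)}$ extremes. The block size is determined by $\beta$, so no bandwidth has to be selected.

## 3 Asymptotic results

The design and the model may depend on $n$. The constants $0<\gamma_-<\gamma_+$, $M>0$ and $a\ge1$ do not. The following two conditions are used throughout.

**(A.1)** For all $x\in E$, we have $\gamma(x)\in[\gamma_-,\gamma_+]$ and
$$q(\alpha,x)=c(x)\exp\Big\{\int_1^{1/\alpha}\frac{\gamma(x)+\Delta(v,x)}{v}dv\Big\},\qquad c(x)>0,\quad\gamma(x)+\Delta(v,x)>0.$$

**(B)** $n^{-a}\le\alpha_n\le1/n$.

The first result needs a second-order bound and a condition on the design.

**(A.2)** For some fixed $\rho<0$ and all $x\in E$, $v\ge1$, we have $|\log c(x)|\le M$ and $|\Delta(v,x)|\le Mv^\rho$.

**(D.1)** $E$ is compact, and each open ball contains $n^{1-o(1)}$ design points.

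No regularity in $x$ is asked of $c$ or $\Delta$. Condition (D.1) holds almost surely for a design sampled from any distribution with full support on a compact $E$.

When $\beta=n^{-b}$ with $0<b<1$, (D.1) provides blocks whose largest diameter tends to zero. Indeed, each Voronoi cell of a maximal $h$-separated set eventually contains at least $m$ points and can be cut into blocks. It remains to let $h\to0$ slowly.

**Theorem 1.** *Suppose (A.1), (A.2), (B) and (D.1) hold, and that $\gamma$ has a modulus of continuity not depending on $n$.*

*(i) Let $0<\varepsilon<\chi$. There is $\eta>0$, depending only on $\varepsilon,a,\gamma_-,\gamma_+$, with the following property. If $\beta=n^{-1/(1+2|\rho|)}$, $N=\lfloor\eta\log n\rfloor$, and the largest block diameter tends to zero, then*
$$\mathbb P\big(|\log(\hat q_n/q_n)|>n^{-\chi+\varepsilon}\big)\to0.$$
*The convergence is uniform over all models with the same constants and the same modulus.*

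*(ii) The exponent $\chi$ cannot be improved. Even over the models that do not depend on $x$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde q_n}\ \sup\ \mathbb P\big(|\log(\tilde q_n/q_n)|\ge\chi Mn^{-\chi}\log n\big)>0,$$
*where the infimum is over all estimators.*

The estimator does not use the modulus of continuity, which may be arbitrarily poor.

For a limit law we keep $N$ fixed and work above a threshold, where the Pareto approximation has a negligible bias.

**(A.3)** There are $p=p_n$, with $n^{\nu-1}\le p\le n^{-\nu}$ for some $\nu>0$, and $\epsilon_n=o((np)^{-1/2})$, such that for all $x\in E$,
$$\sup_{v\ge1/p}|\Delta(v,x)|\le\epsilon_n,\qquad|\log q(p,x)|\le M\log n.$$

Let $\delta_n$ and $\omega_n$ be the largest oscillations within a block of $\gamma(x_i)$ and of $\log q(p,x_i)$, respectively. Define
$$w_i=\frac{\bar F(q_n,x_i)}{n\alpha_n},\qquad z_i=\log\frac{p}{\bar F(q_n,x_i)},\qquad\frac1{\bar\gamma_n}=\sum_{i=1}^n\frac{w_i}{\gamma(x_i)}.$$
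Thus $w_i$ is the share of observation $i$ in the total risk, and $z_i$ measures how far its tail is extrapolated. Set
$$\sigma_n=\frac{\bar\gamma_n}{\sqrt p}\Big\{\sum_{i=1}^n\Big(w_i\frac{z_i^N}{N!}\Big)^2\Big\}^{1/2}.\tag{3}$$

**Theorem 2.** *Suppose (A.1), (A.3) and (B) hold. Fix $N\ge1$ and $\theta\in(0,1)$, and take $\beta=\theta p$. If*
$$\omega_n\to0\quad\text{and}\quad(np)^{1/2}(\delta_n\log n)^{N+1}\to0,\tag{4}$$
*then $\sqrt\theta\,\sigma_n^{-1}\log(\hat q_n/q_n)\overset d\to\mathcal N(0,1)$. Moreover, $\hat\sigma_n^{-1}\log(\hat q_n/q_n)\overset d\to\mathcal N(0,1)$, where $\hat t=\log\hat q_n$ and*
$$\hat\sigma_n^2=\frac1{\{N!\,\hat\Lambda'(\hat t)\}^2}\sum_B\frac{W_B(\hat t)^2}{2k_B}\Big(\log\frac{2k_B}{|W_B(\hat t)|}\Big)^{2N}.$$

Any polynomial decay of $\delta_n$ satisfies the second part of (4) once $N$ is large enough. For an identically distributed sample,
$$\sigma_n=\frac{\gamma}{\sqrt{np}}\,\frac{\{\log(p/\alpha_n)\}^N}{N!}.$$
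For $N=1$, this is the asymptotic standard deviation of the logarithm of Weissman's estimator. Each further correction costs one logarithm. The next theorem shows that this cost cannot be avoided.

**(D.2)** $E=[0,1]^d$. For some constant $C_0$, each axis-parallel cube in $E$ of volume $v\ge(\log n)^2/n$ contains between $nv/C_0$ and $C_0nv$ design points.

Fix $0<s\le1$, $A>0$, and sequences $p$ and $\epsilon_n\ge0$ as in (A.3). Let $\mathcal F_n$ be the set of models satisfying (A.1), (A.3) and
$$|\gamma(x)-\gamma(x')|\le A\|x-x'\|^s,\qquad\Big|\log\frac{q(p,x)}{q(p,x')}\Big|\le M\|x-x'\|^s\log n.$$

**Theorem 3.** *Suppose (B) and (D.2) hold, and let $N=\max(1,\lfloor d/2s\rfloor)$.*

*(i) The blocks can be chosen so that Theorem 2 applies to every sequence of models in $\mathcal F_n$. For some constant $C$, uniformly on $\mathcal F_n$ and for large $n$,*
$$C^{-1}(\log n)^N\le\sqrt{np}\,\sigma_n\le C(\log n)^{N+d/2s}.$$

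*(ii) Suppose $d/2s\notin\{2,3,\dots\}$. Let $\mathcal L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Then*
$$\lim_{n\to\infty}\ \inf_{\tilde q_n}\ \sup_{\mathcal F_n}\ \mathbb E\,\mathcal L\big(\sigma_n^{-1}\log(\tilde q_n/q_n)\big)=\mathbb E\,\mathcal L(Z).$$

*(iii) If $d/2s\in\{2,3,\dots\}$, then for some $c_1>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde q_n}\ \sup_{\mathcal F_n}\ \mathbb P\big(|\log(\tilde q_n/q_n)|>c_1\sigma_n\big)>0.$$

The lower bound in (ii) is local. It is proved by vanishing perturbations of any fixed tail index with values in $(\gamma_-,\gamma_+)$ and Hölder constant less than $A$.

## 4 Choice of the parameters

### 4.1 Unknown second-order parameter

Theorem 1 uses $\rho$ only through $\beta$. Lepski's method [14], applied to tail indices in [2], removes this dependence.

Fix $\varepsilon<1/4$. For each integer $j\ge2$ with $j\varepsilon<1/2$, compute the estimator of Theorem 1 tuned for the exponent $j\varepsilon$. Let $\mathcal I_j$ be the closed interval of radius $n^{-(j-1)\varepsilon}$ around its logarithm. Take for $\log\tilde q_n$ the midpoint of the last nonempty intersection $\mathcal I_2\cap\dots\cap\mathcal I_j$.

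Condition (A.2) remains true when $|\rho|$ is decreased. Hence, with probability tending to one, every $\mathcal I_j$ with $j\varepsilon\le\chi$ contains $\log q_n$. Under the assumptions of Theorem 1, and whenever $\chi\ge2\varepsilon$, it follows that
$$\mathbb P\big(|\log(\tilde q_n/q_n)|\le2n^{-\chi+2\varepsilon}\big)\to1.$$
This estimator uses neither $\rho$ nor the smoothness of $\gamma$.

### 4.2 Degree of the correction

For a Lipschitz tail index, Theorem 3 gives $N=1$ in dimensions one to three. This covers the season alone, or the three geographical coordinates of [10]. With all four covariates, it gives $N=2$.

For orders of magnitude, take the values $n=264056$, $p=0.055$, $T=7$ and $T'=10$ from [10]. Then $\log(p/\alpha_n)\approx9.9$. At a homogeneous model, (3) equals about $0.08\gamma$ for $N=1$ and $0.41\gamma$ for $N=2$. The logarithmic cost can therefore be substantial in practice. These figures only evaluate the asymptotic formula; we have not analyzed the data.

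### 4.3 Discussion

Theorem 1(i) extends to dependent data that can be divided into a fixed number of groups, each consisting of independent variables and satisfying (D.1). One forms the blocks within the groups and adds the bounds (10) below over the groups. Theorems 2 and 3 are proved under independence only.

Theorem 3 concerns the threshold model, in which observations below the threshold are unrestricted. Under (A.2) those observations carry some information, and we do not determine the optimal power of the logarithm in that class. We also leave open the case $s>1$ and the constant in Theorem 3(iii).

## 5 Proofs

Paragraph 5.1 states three lemmas, which are established in paragraph 5.3. The theorems are proved in paragraph 5.2.

We write $L=\log n$, $\gamma_i=\gamma(x_i)$ and $t^*=\log q_n$, and we set
$$H_i(t)=-\log\bar F(e^t,x_i),\qquad\Lambda_B(t)=\sum_{i\in B}e^{-H_i(t)},\qquad u_B=t-T_B.$$
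Above $\log c(x_i)$, the function $H_i$ is the inverse of $v\mapsto\log q(e^{-v},x_i)$, whose derivative is $\gamma_i+\Delta(e^v,x_i)$. The letters $c$ and $C$ denote positive constants that may change. Note that $k_B\asymp\exp\sqrt L$ is $n^{o(1)}$ and exceeds every power of $L$.

### 5.1 Preliminary results

The first lemma bounds the bias caused by heterogeneity within a block.

**Lemma 1.** *(i) For all complex $\lambda$,*
$$\lambda\,\partial_\lambda\Pi_N(u,X;\lambda)=(N+1)\,\phi_{N+1}(\lambda u)\,P_N(\lambda X).$$
*(ii) Let $u>0$ and $k>2N+1$. Let $g_0,\dots,g_k$ lie in an interval $G\subset[\gamma_-,\gamma_+]$ of length $\delta$, and let $\xi_0,\dots,\xi_k$ be independent standard exponential variables. Then*
$$\Big|\mathbb E\,\Psi_k\Big(u,g_0\xi_0,\sum_{j=1}^kg_j\xi_j\Big)-e^{-u/g_0}\Big|\le(N+1)\Big(\frac\delta{\gamma_-}\Big)^{N+1}\sup_{g\in G}|\phi_{N+1}(u/g)|.$$

The second lemma controls the size of $\Psi_k$, with constants that do not depend on $N$.

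**Lemma 2.** *Let $k\ge4N+8$, $u,S>0$ and $X\ge0$. Put $\hat\lambda=k/S$ and $\lambda_\tau=\hat\lambda(1+\mathrm i\tau)$.*

*(i) There is a complex function $\kappa_k$ on $\mathbb R$, with integral one, such that*
$$\Psi_k(u,X,S)=\int\Pi_N(u,X;\lambda_\tau)\kappa_k(\tau)d\tau,$$
$$\int|\tau|^j(1+\tau^2)^{N+1}|\kappa_k(\tau)|d\tau\le Ck^{-j/2},\qquad j=0,1,2.$$
*The first integral may be differentiated once in $u$, $X$ or $S$ under the integral sign.*

*(ii) For $0<\eta\le1$ and $z\ge0$, we have $|P_j(z)|\le(2/\eta)^je^{\eta z}$ and*
$$|\Psi_k|+\frac{|\partial_u\Psi_k|+|\partial_X\Psi_k|}{\hat\lambda}+S|\partial_S\Psi_k|\le C(N+1)^2(2/\eta)^{2N+1}e^{-\hat\lambda u+\eta\hat\lambda(u+X)}.$$

*(iii) If $u\ge1$, then $|\Psi_k|+|\partial_u\Psi_k|\le(Ck)^{2N+2}e^{X/(8\gamma_+)}$.*

The third lemma deals with the random thresholds. Define $t_B^-<t_B^+$ by $\Lambda_B(t_B^\pm)=2k_B(1\mp k_B^{-1/4})$. Let $\mathcal A_n$ be the event that $t_B^-\le T_B\le t_B^+$ for all $B$. Let $\mathcal G$ be the $\sigma$-field generated by all pairs $(T_B,I_B)$. For $i\in B$, put
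$$U_i=\mathbb I\{\log Y_i>T_B\wedge t_B^+\}\exp H_i(T_B\wedge t_B^+).$$

**Lemma 3.** *(i) Given $\mathcal G$, the variables $\xi_i=H_i(\log Y_i)-H_i(T_B)$, for $i\in I_B$ and all $B$, are independent standard exponential.*

*(ii) For non-random $a_i$, the sum $\sum_ia_i(U_i-1)$ is centered, with variance at most $\sum_B\sum_{i\in B}a_i^2\exp H_i(t_B^+)$.*

*(iii) $1-\mathbb P(\mathcal A_n)$ tends to zero faster than any power of $n$.*

Both upper bounds rest on one decomposition. Let $W_B^0$ be $W_B$ with each $X_i$ replaced by $\gamma_i\xi_i$, including in the sums $S_i$. On $\mathcal A_n$,
$$\hat\Lambda(t)-\Lambda(t)=R_1+R_2+R_3+R_4+R_5,\tag{5}$$
where
$$R_1=\sum_ie^{-H_i(t)}(U_i-1),\qquad R_2=\sum_B\sum_{i\in I_B}\big(e^{-u_B/\gamma_i}-e^{H_i(T_B)-H_i(t)}\big),$$
$$R_3=\sum_B\Big(\mathbb E[W_B^0|\mathcal G]-\sum_{i\in I_B}e^{-u_B/\gamma_i}\Big),$$
$$R_4=\sum_B\big(W_B^0-\mathbb E[W_B^0|\mathcal G]\big),\qquad R_5=\sum_B(W_B-W_B^0).$$
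In both proofs, $H_i(t_B^-)>0$, and $|\Delta(v,x_i)|$ is at most some $\epsilon=o(1)$ for $v\ge\exp H_i(t_B^-)$. On $\mathcal A_n$, for $t\ge T_B$, this gives
$$|X_i-\gamma_i\xi_i|\le\epsilon\xi_i,\qquad|H_i(t)-H_i(T_B)-u_B/\gamma_i|\le C\epsilon u_B.\tag{6}$$

### 5.2 Proofs of main results

**Proof of Theorem 1** − All estimates below are uniform over the models considered. We write $\approx$ for equality up to a factor $n^{o(1)}$. Note that $\delta_n\to0$ and $(n\beta)^{-1/2}=\beta^{|\rho|}=n^{-\chi}$.

*Step 1: orders of magnitude.* By (A.2), $H_i(t)=t/\gamma_i+O(1)$ for $t\ge0$. Hence $t^*+1\le t_{\max}:=(a\gamma_++1)L$ for large $n$. For $0\le t\le t_{\max}$, the numbers $e^{-H_i(t)}$ within one block agree up to $n^{o(1)}$. Therefore
$$e^{-H_i(t_B^\pm)}\approx\beta,\qquad t_B^\pm=\gamma_i\log(1/\beta)+o(L),\qquad i\in B.$$
In particular, (6) holds with $\epsilon\approx n^{-\chi}$.

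Let $\gamma^*=\max_i\gamma_i$. Cover $E$ by finitely many balls on which $\gamma$ oscillates by an arbitrarily small amount. Condition (D.1) then gives $\Lambda(t)\approx ne^{-t/\gamma^*}$ on $[0,t_{\max}]$. It follows that $t^*\ge\gamma^*L-o(L)$, so $t^*-\max_Bt_B^+\to\infty$. Since $m\approx1/\beta$, it also follows that
$$\max_ie^{-H_i(t)}\le n^{-1+o(1)}\Lambda(t),\qquad\sum_B\Lambda_B(t)^2\le n^{-2\chi+o(1)}\Lambda(t)^2.\tag{7}$$

We now work on $\mathcal A_n$, with $t\in\mathcal T=[1+\max_BT_B,\,t_{\max}]$. If $i\in B$ and $g=\gamma_i+o(1)$, then
$$k_Be^{-u_B/g}\approx\Lambda_B(t)\ge n^{-C}.\tag{8}$$

*Step 2: the five terms.* Choose $\eta\le1/8$, depending only on $\varepsilon,a,\gamma_\pm$, so small that for large $n$,
$$(N+1)^2(2/\eta)^{2N+1}\exp(2\eta t_{\max}/\gamma_-)\,n^{4\eta}\le n^{\varepsilon/4}.\tag{9}$$
This is possible because $N\le\eta L$ and $\eta\log(2/\eta)\to0$ as $\eta\to0$.

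By (6) and (8), $|R_2|\le n^{-\chi+o(1)}\Lambda(t)$. The factor $(\delta_n/\gamma_-)^{N+1}$ tends to zero faster than any power of $n$. Lemma 1(ii), the bound on $P_j$ in Lemma 2(ii), and (8) therefore give $|R_3|\le\Lambda(t)/n$.

Call a half $J$ of $I_B$ regular if $|\sum_{j\in J}\xi_j-k_B|\le L\sqrt{k_B}$. Given $\mathcal G$, this fails with probability at most $2e^{-cL^2}$. With probability $1-O(1/n)$, all halves are regular and all $\xi_i$ are at most $2L$. On this event, $\hat\lambda=1/\gamma_i+o(1)$ along the segment joining the arguments of $\Psi_{k_B}$ in $W_B$ to those in $W_B^0$. The mean value theorem, Lemma 2(ii), (6), (8) and (9) yield
$$|R_5|\le n^{-\chi+\varepsilon/4+o(1)}\Lambda(t)\quad\text{for all }t\in\mathcal T.$$

Next consider the $i$th summand of $W_B^0$. If the opposite half is regular, we use Lemma 2(ii), with $\hat\lambda\gamma_i\le2$ and $\mathbb Ee^{4\eta\xi_i}\le2$. Otherwise we use Lemma 2(iii). This second case contributes at most $\exp\{O(L^{3/2})-cL^2\}$ to the second moment, which is negligible by (8). The same bounds apply to the derivative in $t$. The blocks are conditionally independent, so (7) gives
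$$\mathbb E[R_4(t)^2+R_4'(t)^2\,|\,\mathcal G]\le n^{\varepsilon/2+o(1)}\sum_B\Lambda_B(t)^2\le n^{-2\chi+\varepsilon/2+o(1)}\Lambda(t)^2.$$

Finally, on the deterministic interval $[\max_Bt_B^-,t_{\max}]$ we have $c\le H_i'\le C$ almost everywhere. Lemma 3(ii) and (7) give, for almost every such $t$,
$$\mathbb E[R_1(t)^2+R_1'(t)^2]\le n^{-2\chi+o(1)}\Lambda(t)^2.$$
The bound on $\mathbb ER_1(t)^2$ holds for every such $t$.

*Step 3: inversion.* Cut these ranges into $O(L)$ intervals $[t_1,t_2]$ of length at most one. On each, $\Lambda$ varies by a bounded factor, and $\sup|R|\le|R(t_1)|+\int_{t_1}^{t_2}|R'|$ for $R=R_1,R_4$. By Markov's inequality and (5), with probability tending to one,
$$\sup_{t\in\mathcal T}|\hat\Lambda(t)/\Lambda(t)-1|\le n^{-\chi+\varepsilon/2}.\tag{10}$$
The interval $\mathcal T$ contains $[t^*-1,t^*+1]$, and $(\log\Lambda)'\le-c$ on $\mathcal T$. Hence (2) gives $|\log\hat q_n-t^*|\le Cn^{-\chi+\varepsilon/2}$, which proves (i).

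*Step 4: lower bound.* We use the classical two-point argument of [12]. Fix $g\in(\gamma_-,\gamma_+)$, let $h=Mn^{-\chi}$, and compare
$$\log q(e^{-v},x)=gv\qquad\text{with}\qquad\log q(e^{-v},x)=gv+h\{v-\log(1/\beta)\}_+.$$
Both models satisfy (A.1) and (A.2) for large $n$. The chi-squared divergence for one observation is $\beta h^2/(g^2-h^2)=O(1/n)$. The sum of the two error probabilities of any test therefore stays bounded away from zero. The two values of $\log q_n$ differ by $h\log(\beta/\alpha_n)\ge2\chi hL$, which proves (ii). ∎

**Proof of Theorem 2** − The notation $O^*(\cdot)$ hides a fixed power of $L$. All estimates are uniform over the blocks. Both $\delta_n$ and $\epsilon_n$ are $O(n^{-c})$, hence $o(1/k_B)$. Within a block, we write $k=k_B$ and $u=u_B$, and we let $g=g_B$ be one of the $\gamma_i$, $i\in B$.

*Step 1: thresholds.* Let $\bar t_B=\max_{i\in B}\log q(p,x_i)$. By (A.3) and (4), for $i\in B$ and $\bar t_B\le t\le CL$,
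$$H_i(t)=\log(1/p)+(t-\bar t_B)/g+o(1).$$
Since $2k\sim\theta p|B|$ with $\theta<1$, we obtain $\bar t_B<t_B^-<t_B^+=\bar t_B+O(1)$. Thus (6) holds with $\epsilon=\epsilon_n$.

Also $\Lambda_B(t^*)\le1$, while $\Lambda_B(t_B^+)\sim2k$. Hence $t^*-\max_Bt_B^+\to\infty$ and $\min_iz_i\to\infty$. By (A.3) and (B), $|t^*|$ and $\max_iz_i$ are $O(L)$.

We work on $\mathcal A_n$, with $t\in\mathcal T=[1+\max_BT_B,\,t^*+1]$. Then
$$\Lambda_B(t)\sim2ke^{-u/g}.\tag{11}$$
At $t=t^*$, we also have $u/g\sim z_i$ and $\Lambda_B(t^*)\sim|B|\,n\alpha_nw_i$ for $i\in B$.

*Step 2: expansion within a block.* Let $\mathcal E_B$ be the event that, in both halves $J$ of $I_B$,
$$\max_{i\in J}\xi_i\le L^2,\qquad\Big|\sum_{i\in J}(\xi_i^l-l!)\Big|\le L^{2N+1}\sqrt k\quad(1\le l\le N).$$
Hoeffding's inequality, applied after truncation at $L^2$, shows that $\mathcal E_B$ fails with conditional probability at most $Ce^{-cL^2}$.

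Assume $\mathcal E_B$ holds. Let $X_i'=g\xi_i(1+O(1/k))$ for $i\in J$, and let $S'$ be a sum of such terms over the other half. This covers the arguments in $W_B$, those in $W_B^0$, and all intermediate values. We have $\hat\lambda=k/S'=1/g+O^*(k^{-1/2})$. For $j\le N$ and complex $\lambda$,
$$\sum_{i\in J}P_j(\lambda X_i')=k(1-\lambda g)^j+O^*(\sqrt k)(1+|\lambda|)^j.$$
On the segment from $1/g$ to $\lambda_\tau$, it follows that $|\lambda|\ge c$, $|e^{-\lambda u}|\sim e^{-u/g}$, and
$$\sum_{i\in J}P_j(\lambda X_i')=O^*(\sqrt k+k|\tau|)(1+\tau^2)^{N/2},\qquad1\le j\le N.\tag{12}$$
Put $\Phi(\lambda)=\sum_{i\in J}\Pi_N(u,X_i';\lambda)$. By Lemma 1(i), on the same segment,
$$\lambda\Phi'(\lambda)=e^{-u/g}\,O^*(\sqrt k+k|\tau|)(1+\tau^2)^{N+1}.\tag{13}$$
The segment has length $O^*(k^{-1/2}+|\tau|)$. Integrating along it and then against $\kappa_k$, we obtain from Lemma 2(i)
$$\sum_{i\in J}\Psi_k(u,X_i',S')=\Phi(1/g)+O^*(e^{-u/g}).$$
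Replacing $X_i'$ by $g\xi_i$ in $\Phi(1/g)$ costs another $O^*(e^{-u/g})$. Thus both $W_B(t)$ and $W_B^0(t)$ equal
$$2ke^{-u/g}+\sum_{i\in I_B}\sum_{j=1}^N\phi_j(u/g)P_j(\xi_i)+O^*(e^{-u/g}).\tag{14}$$
The double sum is $O^*(\sqrt k)e^{-u/g}$.

For the derivative, we use
$$\partial_u\Pi_N=-\lambda e^{-\lambda u}\sum_{j=0}^NP_j(\lambda u)P_j(\lambda X).$$
Sum over $i\in J$ and integrate against $\kappa_k$. By (12), the terms $j\ge1$ contribute $O^*(\sqrt k)e^{-u/g}$. The term $j=0$ contributes $-kg^{-1}e^{-u/g}$, with an error of the same order. Together with (11), this gives, uniformly on $\mathcal T$,
$$W_B(t)\sim\Lambda_B(t),\qquad W_B'(t)\sim-\Lambda_B(t)/g.\tag{15}$$

*Step 3: inversion.* With probability tending to one, (15) holds in all blocks. Then $\hat t-t^*\to0$, and $\hat\Lambda'\sim-n\alpha_n/\bar\gamma_n$ between $\hat t$ and $t^*$. Since $\hat\Lambda(\hat t)=n\alpha_n$,
$$\hat t-t^*=(1+o_{\rm P}(1))\,\bar\gamma_n\frac{\hat\Lambda(t^*)-\Lambda(t^*)}{n\alpha_n}.\tag{16}$$

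*Step 4: the five terms at $t^*$.* Put $v_n=n\alpha_n\sigma_n/\bar\gamma_n$. By the Cauchy–Schwarz inequality, for large $n$,
$$n\alpha_n\le n\alpha_n\sum_iw_iz_i^N\le N!\sqrt{np}\,v_n.\tag{17}$$
Lemma 3(ii) gives $\mathbb ER_1^2\le C(n\alpha_n)^2\sum_iw_i^2/p$. This is $o(v_n^2)$ because $\min_iz_i\to\infty$. By (6) and Lemma 1(ii),
$$|R_2|\le C\epsilon_n\,n\alpha_n\sum_iw_iz_i,\qquad|R_3|\le C(\delta_nL)^{N+1}n\alpha_n.$$
Both are $o(v_n)$ by (A.3), (4) and (17).

For $R_5$, work on $\mathcal E_B$. Lemma 2(i) gives $|\partial_X\Psi_k|\le C(u/g)^Ne^{-u/g}(1+\xi_i)^{N-1}$. Changing the arguments $X_i$ to $\gamma_i\xi_i$ therefore changes $W_B$ by at most $C\epsilon_nk(u/g)^Ne^{-u/g}$. By (13), changing the two sums $S_i$ costs only $O^*(\epsilon_n\sqrt k)e^{-u/g}$. Hence, with probability tending to one,
$$|R_5|\le C\epsilon_n\,n\alpha_n\sum_iw_iz_i^N=o(v_n).$$

It remains to study $R_4$. Let $r_B$ be $W_B^0$ minus the first two terms of (14). On $\mathcal E_B$, it is $O^*(e^{-u/g})$. By Lemma 2(iii), its conditional fourth moment is at most $n^{o(1)}$. Since $e^{-u/g}\ge n^{-C}$, the Cauchy–Schwarz inequality shows that the complement of $\mathcal E_B$ is negligible. Thus $\mathbb E[r_B^2|\mathcal G]=O^*(e^{-2u/g})$. Now
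$$R_4=\sum_B\sum_{i\in I_B}\sum_{j=1}^N\phi_j(u_B/g_B)P_j(\xi_i)+\sum_B\big(r_B-\mathbb E[r_B|\mathcal G]\big).$$
We have $|\phi_j(z)|\sim e^{-z}z^j/j!$ as $z\to\infty$. By orthonormality and Step 1, the first sum has conditional variance
$$\sum_B2k_B\sum_{j=1}^N\phi_j(u_B/g_B)^2\sim\sum_B\frac{\Lambda_B(t^*)^2}{2k_B}\,\frac{(u_B/g_B)^{2N}}{N!^2}\sim\frac{v_n^2}\theta.\tag{18}$$
The conditional variance of the second sum is smaller by a factor $O^*(1/\min_Bk_B)$, which tends to zero.

In the first sum, the terms indexed by $i$ are conditionally independent, centered and of bounded kurtosis. Each carries at most a fraction $1/(2k_B)$ of the variance. Lyapunov's theorem gives $\sqrt\theta R_4/v_n\overset d\to\mathcal N(0,1)$, and (16) proves the first assertion.

Finally, (11), (15) and (18) show that $\theta\hat\sigma_n^2/\sigma_n^2\to1$ in probability. ∎

**Proof of Theorem 3** − *Step 1: upper bounds.* By (D.2), $E$ can be cut into cubes of side $O((m/n)^{1/d})$, each containing at least $m$ points. Form the blocks inside these cubes. Then $\delta_n$ and $\omega_n$ are at most $(np)^{-s/d}n^{o(1)}$. Since $(N+1)s/d>1/2$, condition (4) holds.

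Put $t_i=\log q(p,x_i)$, so that $z_i=(t^*-t_i)/\gamma_i+o(1)$. This quantity varies by $O(1)$ on cubes of side $L^{-1/s}$, and each such cube contains at least $cnL^{-d/s}$ points. As $w_i$ is proportional to $e^{-z_i}$, we get $\max_iw_i\le CL^{d/s}/n$. By (B), it follows that $z_i\asymp L$. Since $1/n\le\sum_iw_i^2\le\max_iw_i$, part (i) follows.

For $e_i=w_iz_i^N/N!$, the same argument gives
$$\max_ie_i\le CL^{d/2s}n^{-1/2}\Big(\sum_ie_i^2\Big)^{1/2}.\tag{19}$$

Theorem 2 holds along every sequence in $\mathcal F_n$. The upper limit in (ii) is therefore at most $\mathbb E\mathcal L(Z/\sqrt\theta)$, and we let $\theta\uparrow1$.

*Step 2: perturbations.* Fix a sequence of base models in $\mathcal F_n$ with $\Delta(v,x)=0$ for $v\ge1/p$. Assume that their tail index $\gamma_0$ is fixed, takes values in $(\gamma_-,\gamma_+)$, and has Hölder constant less than $A$. A suitably scaled Pareto model is one example. The quantities $t_i,w_i,z_i,e_i$ now refer to the base model.

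Cut $E$ into equal cubes $V$ of side $b$, where
$$b\asymp(np)^{-1/(4d)}\ \text{ if }N=1,\qquad b\asymp(npL)^{-1/d}\ \text{ if }N\ge2.$$
For $x\in V$, set $\varphi(x)=\min\{1,L\,\mathrm{dist}(x,\partial V)/b\}$, and write $\varphi_i=\varphi(x_i)$. Given numbers $\vartheta_V$, keep each conditional law unchanged below $q(p,x)$. Above this threshold, use the Pareto tail with index
$$\gamma(x)=\gamma_0(x)\{1+\vartheta_V\varphi(x)\},\qquad x\in V.$$
For large $n$, the resulting model belongs to $\mathcal F_n$ provided that
$$\max_V|\vartheta_V|=o\big((b/L)^s\big).\tag{20}$$

Let $\mu_V$ be $p$ times the number of design points in $V$. Define
$$e_V=\sum_{x_i\in V}e_i\varphi_i^N,\qquad s_n^2=\sum_V\frac{e_V^2}{\mu_V},\qquad g_V=\frac{e_V}{\mu_Vs_n}.$$
Then $\sum_V\mu_Vg_V^2=1$ and $\sum_Vg_Ve_V=s_n$.

Since $Lb^s\to0$, the $e_i$ within one cube agree up to a factor $1+o(1)$. By (D.2), $\varphi_i=1$ for all but a fraction $O(1/L)$ of the points in each cube. With (19), this gives
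$$\bar\gamma_ns_n\sim\sigma_n,\qquad\max_Vg_V\le CL^{d/2s}(np)^{-1/2}.\tag{21}$$

For each fixed $h\in\mathbb R$, we choose the $\vartheta_V$ as follows. If $N=1$, take $\vartheta_V=hg_V$, which satisfies (20).

If $N\ge2$, the assumption in (ii) means that $N<d/2s$. Put $\delta=(np)^{-1/(2N)}L^{d/s}$, so that $\delta=o((b/L)^s)$. Let $\pi_0$ be the uniform law on $\{0,\delta/N,\dots,\delta\}$. Let $\pi_1$ be the signed measure on these points that represents the divided difference of order $N$. Thus, for smooth $f$,
$$\int f\,d\pi_1=f^{(N)}(\zeta)/N!\quad\text{for some }\zeta\in[0,\delta].\tag{22}$$
We have $|d\pi_1/d\pi_0|\le C\delta^{-N}$, and $\max_Vg_V=o(\delta^N)$ by (21). Hence $\pi_0+hg_V\pi_1$ is a probability law for large $n$. Draw the $\vartheta_V$ independently from these laws.

In both cases, let $\mathbb Q_{n,h}$ be the resulting law of the observations.

*Step 3: likelihood ratios.* Let $\xi_i=(\log Y_i-t_i)/\gamma_0(x_i)$ and $\zeta_i=\vartheta_V\varphi_i$. Relative to the base model, observation $i$ has likelihood ratio
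$$(1+\zeta_i)^{-1}\exp\{\xi_i\zeta_i/(1+\zeta_i)\}\ \text{ if }\xi_i>0,\qquad1\ \text{ otherwise}.$$
We claim that, under $\mathbb Q_{n,0}$,
$$\log\frac{d\mathbb Q_{n,h}}{d\mathbb Q_{n,0}}=hZ_n-\frac{h^2}2\mathcal J_n+o_{\rm P}(1),\qquad\mathcal J_n\le1+o(1).\tag{23}$$
Here $\mathcal J_n$ is deterministic, and $Z_n\overset d\to\mathcal N(0,\mathcal J)$ along any subsequence on which $\mathcal J_n\to\mathcal J$.

For $N=1$, the log-likelihood ratio is
$$\sum_{i:\,\xi_i>0}\big\{\zeta_i(\xi_i-1)-\zeta_i^2(\xi_i-\tfrac12)+O(|\zeta_i|^3(1+\xi_i))\big\}.$$
Since $p\sum_i\zeta_i^2\le h^2$ and $\max_i|\zeta_i|\to0$, (23) follows.

For $N\ge2$, let $\ell_V(\vartheta)$ be the product of the likelihood ratios in $V$. Put $f_V=\int\ell_V\,d\pi_0$ and $D_V=\int\ell_V\,d\pi_1$. Then
$$\frac{d\mathbb Q_{n,h}}{d\mathbb Q_{n,0}}=\prod_V\Big(1+hg_V\frac{D_V}{f_V}\Big).$$
Under $\mathbb Q_{n,0}$, the variables $g_VD_V/f_V$ are independent, centered, and bounded by $Cg_V\delta^{-N}=o(1)$. It therefore suffices to bound their total variance
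$$\mathcal J_n=\sum_Vg_V^2\,\mathbb E_0[D_V^2/f_V],$$
where $\mathbb E_0$ refers to the base model.

If $K_V$ is the number of exceedances in $V$, then $f_V\ge(1+\delta)^{-K_V}$. Direct integration gives
$$\mathbb E_0\big[\ell_V(\vartheta)\ell_V(\vartheta')(1+\delta)^{K_V}\big]=\prod_{x_i\in V}\Big\{1-p+\frac{p(1+\delta)}{1-\vartheta\vartheta'\varphi_i^2}\Big\}.$$
As a power series in $y=\vartheta\vartheta'$, this is dominated coefficientwise by $\exp\{\mu_V\delta+\mu'y/(1-y)\}$, where $\mu'=(1+\delta)\mu_V$. Its coefficient of order $l\ge1$ is thus at most $e^{\mu_V\delta}\mu'(1+\mu')^{l-1}$. Integrating against $\pi_1\otimes\pi_1$ and using (22), we obtain
$$\mathbb E_0[D_V^2/f_V]\le e^{\mu_V\delta}\mu'\sum_{l\ge N}(1+\mu')^{l-1}\binom lN^2\delta^{2(l-N)}.\tag{24}$$
Here $\mu_V=O(1/L)$, so the right-hand side is $\mu_V(1+o(1))$. This proves (23).

*Step 4: the return level.* In the perturbed model, for $t$ near $t^*$,
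$$\Lambda_\vartheta(t)=p\sum_i\exp\Big\{-\frac{t-t_i}{\gamma_0(x_i)(1+\zeta_i)}\Big\}.$$
Since $L\max_V|\vartheta_V|\to0$, each term differs from its base value by a factor $1+o(1)$. Uniformly over the perturbations, $\log q_n$ therefore changes by $o(1)$, and $\sigma_n$ changes by a factor $1+o(1)$. Also $(\log\Lambda_\vartheta)'\sim-1/\bar\gamma_n$ at $t=t^*+o(1)$.

Let $\bar t$ be the point at which the prior mean of $\Lambda_\vartheta$, for $h=0$, equals $n\alpha_n$. Then $\bar t=t^*+o(1)$. At $\bar t$, the $N$th derivative in $\vartheta_V$ of the $i$th term is $n\alpha_nw_iz_i^N\varphi_i^N(1+o(1))$. By (22), or by the mean value theorem if $N=1$, the prior mean of $\Lambda_\vartheta(\bar t)/(n\alpha_n)$ is
$$1+h\sum_Vg_Ve_V(1+o(1))=1+hs_n+o(s_n).$$
Its prior variance is zero if $N=1$. Otherwise it is at most
$$C\delta^2\sum_V\Big(\sum_{x_i\in V}w_iz_i\Big)^2\le C\delta^2\max_V\mu_V\,\sum_i\frac{w_i^2z_i^2}p=o(s_n^2).$$
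Since $s_n\to0$, inversion and (21) give, under the prior indexed by $h$,
$$\log q_n=\bar t+h\sigma_n+o_{\rm P}(\sigma_n).\tag{25}$$

*Step 5: proof of (ii).* From any subsequence, extract one on which $\mathcal J_n\to\mathcal J\le1$. Add to the data an independent $\mathcal N(h\sqrt{1-\mathcal J},1)$ observation. The log-likelihood ratios then have the form $hZ_n'-h^2/2+o_{\rm P}(1)$, with $Z_n'\overset d\to\mathcal N(0,1)$.

For such experiments, the local asymptotic minimax theorem [21, Theorem 3.11.5] states that every sequence of estimators $\tilde h_n$ satisfies
$$\sup_{\mathcal H\subset\mathbb R\text{ finite}}\ \liminf_{n}\ \max_{h\in\mathcal H}\ \mathbb E_h\mathcal L(\tilde h_n-h)\ge\mathbb E\mathcal L(Z).$$
Apply this to $\tilde h_n=(\log\tilde q_n-\bar t)/\sigma_n$, with the base value of $\sigma_n$. The function $\mathcal L$ is uniformly continuous, and $\sup_y|\mathcal L(ry)-\mathcal L(y)|\to0$ as $r\to1$. By (25), $\mathbb E_h\mathcal L(\tilde h_n-h)$ thus differs by $o(1)$ from a prior average of the risks in (ii). This proves the lower bound.

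*Step 6: proof of (iii).* Here $N=d/2s$. Take a base model that does not depend on $x$. Use $b\asymp(np)^{-1/d}$, $\varphi(x)=\min\{1,4\,\mathrm{dist}(x,\partial V)/b\}$ and $\delta=c_0b^s$. For small $c_0$, the perturbed models lie in $\mathcal F_n$.

Now $\mu_V\asymp1$, $s_n\asymp\sigma_n$ and $g_V\asymp(np)^{-1/2}\asymp\delta^N$. The priors are therefore well defined for $h=0$ and for some fixed $h>0$. By (24), $\mathcal J_n=O(1)$. The chi-squared divergence between the two mixtures is at most $\exp(h^2\mathcal J_n)-1$, so it is bounded.

The computation in Step 4 shows that $\log q_n$ concentrates, within $o_{\rm P}(\sigma_n)$, at two values separated by $h\bar\gamma_ns_n\asymp\sigma_n$. No test separates the two mixtures with vanishing errors, and (iii) follows. ∎

### 5.3 Proofs of auxiliary results

**Proof of Lemma 1** − The Laguerre recurrences [19, Section 5.1] give
$$zP_j'=j(P_j-P_{j-1}),\qquad z\phi_j'=-ze^{-z}P_j=(j+1)\phi_{j+1}-j\phi_j.$$
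Consequently,
$$\lambda\partial_\lambda\{\phi_j(\lambda u)P_j(\lambda X)\}=(j+1)\phi_{j+1}(\lambda u)P_j(\lambda X)-j\phi_j(\lambda u)P_{j-1}(\lambda X).$$
The sum over $j$ telescopes, which proves (i).

If $S$ is gamma with shape $k$ and rate $\lambda$, then
$$\mathbb E\Big[\frac{\Gamma(k)}{\Gamma(k-l)}\frac{(S-u)_+^{k-l-1}}{S^{k-1}}\Big]=\lambda^le^{-\lambda u}.$$
Thus $\mathbb E\Psi_k(u,X,S)=\Pi_N(u,X;\lambda)$ for fixed $X$.

Write $\sum_{j=1}^kg_j\xi_j=\tilde g\sum_{j=1}^k\xi_j$. The weighted mean $\tilde g$ lies in $G$. It is independent of $\sum_{j=1}^k\xi_j$, because the proportions of independent standard exponential variables are independent of their sum. The expectation in (ii) is therefore $\mathbb Ef(1/\tilde g)$, where $f(\lambda)=\mathbb E\Pi_N(u,g_0\xi_0;\lambda)$.

Since $\mathbb EP_j(\lambda g_0\xi_0)=(1-\lambda g_0)^j$, we have $f(1/g_0)=e^{-u/g_0}$. By (i),
$$\lambda f'(\lambda)=(N+1)\phi_{N+1}(\lambda u)(1-\lambda g_0)^N.$$
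Integrate from $1/g_0$ to $1/\tilde g$. On this interval $|1-\lambda g_0|\le\delta/\gamma_-$, and also $|\log(\tilde g/g_0)|\le\delta/\gamma_-$. This gives (ii). ∎

**Proof of Lemma 2** − Laplace inversion gives
$$\frac{(S-u)_+^{k-l-1}}{\Gamma(k-l)}=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\lambda=k/S}e^{\lambda(S-u)}\lambda^{l-k}d\lambda.$$
This yields the representation in (i), with
$$\kappa_k(\tau)=\frac{\Gamma(k)e^kk^{1-k}}{2\pi}\,\frac{e^{\mathrm ik\tau}}{(1+\mathrm i\tau)^k}.$$
Taking $u=0$ and $l=0$ shows that $\int\kappa_k=1$. By Stirling's formula and $N+1\le k/4$,
$$(1+\tau^2)^{N+1}|\kappa_k(\tau)|\le C\sqrt k\,(1+\tau^2)^{-k/4}.$$
The moment bounds follow.

For $z\ge0$ we have $z^l/l!\le\eta^{-l}e^{\eta z}$, and hence
$$|P_j(z(1+\mathrm i\tau))|\le(1+\tau^2)^{j/2}(2/\eta)^je^{\eta z}.$$
Consider the four functions $\Pi_N$, $\lambda^{-1}\partial_u\Pi_N$, $\lambda^{-1}\partial_X\Pi_N$ and $\lambda\partial_\lambda\Pi_N$. By Lemma 1(i) and $P_j'=-\sum_{l<j}P_l$, each is $e^{-\lambda u}$ times a sum of at most $2(N+1)^2$ terms $\pm P_j(\lambda u)P_l(\lambda X)$, with $j+l\le2N+1$. Since $|e^{-\lambda_\tau u}|=e^{-\hat\lambda u}$, these bounds justify differentiation under the integral and prove (ii).

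If $u\ge1$, then $\Psi_k$ and $\partial_u\Psi_k$ vanish unless $S>1$. In that case $\hat\lambda\le k$. Part (iii) follows from (ii) with $\eta=1/\{8k\max(1,\gamma_+)\}$. ∎

**Proof of Lemma 3** − Fix $I\subset B$ with $|I|=2k_B$, and condition on the $Y_j$ with $j\in B\setminus I$. The event $I_B=I$ says that each $\log Y_i$, $i\in I$, exceeds $\max_{j\in B\setminus I}\log Y_j$. On this event, that maximum equals $T_B$. The variables $H_i(\log Y_i)$ are independent standard exponential. Lack of memory and independence of the blocks give (i).

Consider the filtration that reveals, at time $t$, the observations with $\log Y_i\le t$. The processes $\mathbb I\{\log Y_i>t\}e^{H_i(t)}$, $i\in B$, are independent martingales with mean one. They are bounded for $t\le t_B^+$, and $T_B$ is a stopping time. By optional stopping, $\sum_{i\in B}a_i(U_i-1)$ is centered. Its variance is at most the variance at time $t_B^+$, namely $\sum_{i\in B}a_i^2(e^{H_i(t_B^+)}-1)$. Summing over the blocks gives (ii).

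The number of $i\in B$ with $\log Y_i>t_B^\pm$ is a sum of independent Bernoulli variables with mean $2k_B(1\mp k_B^{-1/4})$. Bernstein's inequality gives
$$\mathbb P(T_B\notin[t_B^-,t_B^+])\le2\exp(-c\sqrt{k_B}).$$
A union bound over at most $n$ blocks proves (iii). ∎

## References

[1] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, **23**, 11–29.

[2] Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica*, **25**, 1133–1144.

[3] Carter, D.J.T. and Challenor, P.G. (1981). Estimating return values of environmental parameters. *Quarterly Journal of the Royal Meteorological Society*, **107**, 259–266.

[4] Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. *Test*, **20**, 311–333.

[5] Daouia, A., Padoan, S.A. and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

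[6] Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, **54**, article 32.

[7] Eastoe, E.F. and Tawn, J.A. (2009). Modelling non-stationary extremes with application to surface level ozone. *Journal of the Royal Statistical Society, series C*, **58**, 25–45.

[8] Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. *Journal of the Royal Statistical Society, series B*, **78**, 31–51.

[9] Einmahl, J.H.J. and He, Y. (2023). Extreme value inference for heterogeneous power law data. *Annals of Statistics*, **51**, 1331–1356.

[10] Gardes, L. and Girard, S. (2010). Conditional extremes from heavy-tailed distributions: an application to the estimation of extreme rainfall return levels. *Extremes*, **13**, 177–204.

[11] de Haan, L. and Zhou, C. (2021). Trends in extreme value indices. *Journal of the American Statistical Association*, **116**, 1265–1279.

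[12] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics*, **12**, 1079–1084.

[13] Jonathan, P., Ewans, K. and Forristall, G. (2008). Statistical estimation of extreme ocean environments: the requirement for modelling directionality and other covariate effects. *Ocean Engineering*, **35**, 1211–1225.

[14] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, 454–466.

[15] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

[16] Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

[17] Mackay, E.B.L., Challenor, P.G. and Bahaj, A.S. (2010). On the use of discrete seasonal and directional models for the estimation of extreme wave conditions. *Ocean Engineering*, **37**, 425–442.

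[18] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

[19] Szegő, G. (1975). *Orthogonal polynomials*. 4th edition, American Mathematical Society.

[20] Tate, R.F. (1959). Unbiased estimation: functions of location and scale parameters. *Annals of Mathematical Statistics*, **30**, 341–366.

[21] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak convergence and empirical processes*. Springer.

[22] Waterman, R.P. and Lindsay, B.G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, **83**, 1–13.

[23] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, **73**, 812–815.
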